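# A Convolution Estimator with Parametric Kullback–Leibler Risk for the Density of Light-Tailed Regression Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonparametric regression with errors independent of the covariates, a convolution estimator can recover the response density at a point at the rate $n^{-1/2}$. We ask whether the whole response distribution can be learned as accurately as in a parametric model. We attach an explicit dimension $D$ to the model and construct an estimator with Kullback–Leibler risk $(D+o(1))/(2n)$, as if there were $D$ parameters. The regression function, design density and error density are all unknown, and the response may be a vector. We assume Hölder smoothness above half the number of covariates, positive smooth densities with at least stretched exponential decay, and a tail condition. The latter holds when signal and error both have Weibull-type tails with exponent greater than one.

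A local minimax bound shows that the constant $D$ is optimal, and that the order $n^{-1}$ cannot be reached from the responses alone. For regular positive error densities it also excludes this order under heavy tails and under the usual compact one-dimensional designs. For a normal signal and a normal error of equal variance, $D=7/2$. Under our assumptions, resampling from the estimator reproduces even the law of the sample maximum.

KEY WORDS: Bootstrap, Convolution estimator, Hellinger distance, Kullback–Leibler risk, Local asymptotic minimaxity, Nonparametric density estimation.

## 1. Introduction

The difference between parametric and nonparametric density estimation is seen most clearly in the losses

$$\mathrm{KL}(f_1,f_2)=\int f_1\log\frac{f_1}{f_2},\qquad H^2(f_1,f_2)=\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2 .$$

In a regular model with $D$ parameters, maximum likelihood makes both $2n\,\mathrm{KL}$ and $4nH^2$ asymptotically $\chi^2$ with $D$ degrees of freedom. This accuracy lets the fitted density stand in for the true one in a whole sample of size $n$, and it underlies the parametric bootstrap, see Beran (1997). Nonparametric classes do not usually permit it. Even for normal location mixtures the minimax risk has an extra logarithmic factor, see Kim (2014).

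We consider $n$ independent observations from the regression model

$$Y=g(X)+e,\qquad X\in\mathbb R^d,\quad Y,e\in\mathbb R^k, \tag{1}$$

where $e$ has mean zero and is independent of $X$. Put $U=g(X)$, and let $p$, $q$ and $f$ be the densities of $X$, $U$ and $e$. These densities and $g$ are unknown. The target is the response density $f_Y=f*q$. Støve & Tjøstheim (2007) proposed to estimate it by convolution, and found a pointwise variance of the parametric order $n^{-1}$. They expected that their compact support assumption on $X$ could be dropped, and their simulations showed that the gain over the kernel estimator varies greatly between models.

We determine how far the analogy with a parametric model goes. It is governed by a number $D$, defined in (5), which need not be an integer and may be infinite. Under the smoothness and light-tail conditions A1–A4 below, the local asymptotic minimax Kullback–Leibler risk is exactly $D/(2n)$. If $D=\infty$, and the error density is positive and Lipschitz with finite Fisher information, no estimator has risk of order $n^{-1}$ locally uniformly. This is the case for a scalar model with Lipschitz $g$ and a design density bounded below on a compact interval. For these losses, therefore, the customary design assumption is an obstruction.

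Root-$n$ density estimation by convolution goes back to Frees (1994), and Giné & Mason (2007) proved limit theorems in $L_p$ for densities of known functions of independent variables. For model (1), Escanciano & Jacho-Chávez (2012) obtained uniform convergence on compact sets. Schick & Wefelmeyer (2012, 2013) treated weighted $L_1$-norms and the supremum norm. Their 2013 paper derives, for scalar $X$ and $Y$, the efficient influence function (4) and a score correction that attains it. We use both ideas. An $L_1$-error of order $n^{-1/2}$, however, gives only $H^2=O(n^{-1/2})$. The order $n^{-1}$ requires control of the relative error out to the edge of the sample.

The closest result for information losses is that of Goldfeld, Greenewald, Niles-Weed & Polyanskiy (2020). They convolve the empirical distribution of an observed $U$ with a known normal density, and show that this estimator has divergence of order $n^{-1}$ exactly when the $\chi^2$-information between $U$ and $Y$ is finite. That information is the first of the three terms in $D$. In our problem neither $U$ nor $e$ is observed, neither distribution is known, and the lower bound covers all estimators.

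The estimator is defined in section 2, and the main results are stated in section 3. In section 4 we evaluate $D$ and give an application to resampling. Section 5 concludes, and all proofs are in the appendix.

## 2. The estimator

By independence,

$$f_Y(y)=\mathrm Ef(y-U)=\mathrm Eq(y-e). \tag{2}$$

The convolution estimator averages a kernel evaluated at $y-\tilde g(X_i)-\tilde e_j$ over pairs $(i,j)$, where $\tilde g$ is a regression estimate and the $\tilde e_j$ are residuals. We modify it in three ways. The bandwidths follow the local number of observations, nearly empty regions are left out, and a score term removes the first order effect of the error in $\tilde g$.

Let $\beta$ be the Hölder order of $g$. Put $L=\log n$, $\tau=L^{-A}$ and $s=\lfloor k/2\rfloor+2$, where $A$, and $B$ below, are large constants. Let $K$ and $\rho$ be smooth functions supported in $[-1,1]^k$. The kernel $K$ integrates to one and has vanishing moments of orders $1,\dots,s$, and $K_h=h^{-k}K(\cdot/h)$. The function $\rho$ is non-negative, and its integer translates sum to one. Set aside three pilot samples, each of size $n_0=\lfloor n/L\rfloor$. The remaining $n_1$ observations form the main sample.

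**Step 1:** Partition $\mathbb R^d$ into cubes $Q$ of side $\tau$. Retain $Q$ if it contains $\hat N_Q\ge L^B$ covariates of the first pilot sample, and let $S$ be the union of the retained cubes. Split each retained cube into $\lceil\hat N_Q^{1/(2\beta+d)}\rceil^d$ equal subcubes. On each subcube, let $\tilde g$ be a least squares polynomial of degree $\lceil\beta\rceil-1$ fitted to that sample. Every other observation with $X_i\in S$ has a residual $\tilde e_i=Y_i-\tilde g(X_i)$.

**Step 2:** For $l\in\mathbb Z^k$ put $v_l=\tau l$, $V_l=v_l+[-\tau,\tau]^k$ and $\chi_l(v)=\rho(v/\tau-l)$. Retain $l$ if the cell $V_l$ contains $\hat N_l\ge L^B$ residuals of the second pilot sample. Set

$$h_l=\tau\hat N_l^{-1/(k+4)},\qquad W(w,v)=\sum_{l\text{ retained}}\chi_l(v)K_{h_l}(w-v).$$

**Step 3:** Let $f^*$ be the kernel estimate formed from the same residuals, with kernel $\rho$, bandwidth $L^{-2}$ and divisor $n_0$. Put $\tilde\ell=-\nabla f^*/(f^*+L^{-1})$. Let $\tilde J$ be the sum of the Jacobians $\tilde\ell'(\tilde e_i)$ over the residuals of the third pilot sample, divided by $n_0$. Put $\psi=\tilde J^{-1}\tilde\ell$, or $\psi=0$ if $\tilde J$ is singular.

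**Step 4:** Let $\bar\psi$ be the average of $\psi(\tilde e_i)$ over the residuals of the main sample, and define

$$\tilde f_Y(y)=\frac1{n_1(n_1-1)}\sum_{i\ne j}\Big[W\big(y-\tilde g(X_i),\tilde e_j\big)-\big(\psi(\tilde e_i)-\bar\psi\big)^T\nabla W\big(y-\tilde g(X_i),\tilde e_j\big)\Big]. \tag{3}$$

The sum is over the main sample with $X_i,X_j\in S$, and $\nabla$ acts on the first argument.

**Step 5:** Let $\omega$ be the density proportional to $(1+|y|)^{-k-1}$. Let $\check f=\tilde f_Y^+/\int\tilde f_Y^+$, or $\check f=\omega$ if the integral is zero. The final estimator is

$$\hat f_Y=(1-n^{-2})\check f+n^{-2}\omega .$$

## 3. Asymptotic properties

Let $\ell=-\nabla f/f$ and $J=\mathrm E\,\ell(e)\ell(e)^T$. The efficient influence function for $f_Y(y)$ is

$$I_y=\{f(y-U)-f_Y(y)\}+\{q(y-e)-f_Y(y)\}-\ell(e)^TJ^{-1}\{\nabla f(y-U)-\nabla f_Y(y)\}. \tag{4}$$

We define the *dimension* of the response distribution as

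$$D=\int\frac{\operatorname{var}(I_y)}{f_Y(y)}\,\mathrm dy=D_1+D_2+D_3, \tag{5}$$

where the three parts come from the three uncorrelated terms of (4). The first two are the $\chi^2$-informations between $U$ and $Y$ and between $e$ and $Y$. The third is the cost of not knowing $g$. With

$$m(y)=\mathrm E\big[f(e)+q(U)\mid Y=y\big]=\frac{\mathrm Ef^2(y-U)+\mathrm Eq^2(y-e)}{f_Y(y)}$$

we have $D_1+D_2=\int m-2$.

Write $\langle z\rangle=1+|z|$. We use the following conditions, where $M\ge1$.

> **A1**: The densities $p$, $q$ and $f$ are positive, are at least $1/M$ at the origin, and are bounded by $M\exp(-|z|^{1/M})$.
>
> **A2**: The partial derivatives of $\log f$ of orders $1,\dots,s$, and those of $\log q$ of order one, are continuous and bounded by $M\langle z\rangle^M$. For $|x'-x|\le1$ we have $|\log p(x')-\log p(x)|\le M\langle x\rangle^M|x'-x|^{1/M}$.
>
> **A3**: We have $\beta>d/2$, and the Hölder norm of order $\beta$ of $g$ on the unit ball about $x$ is at most $M\langle x\rangle^M$.
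>
> **A4**: There are constants $M_j$ such that $\int\langle y\rangle^jm(y)\,\mathrm dy\le M_j$ for $j=0,1,\dots$.

For a scalar response, A2 asks for two derivatives of $f$ and one of $q$. Condition A4 says that a large response is very unlikely unless signal and error are both large. Its case $j=0$ is necessary for $D<\infty$. A simple sufficient condition is given in section 4.

**Theorem 1.** *Let $A$, and then $B$, be sufficiently large, depending only on $d,k,\beta$ and $M$. If conditions A1–A4 are fulfilled, then $D<\infty$ and*

$$2n\,\mathrm E\,\mathrm{KL}(f_Y,\hat f_Y)=D+o(1),\qquad 4n\,\mathrm EH^2(f_Y,\hat f_Y)=D+o(1), \tag{6}$$

*uniformly over all models satisfying the conditions with the same constants. For each such model, $2\sqrt n(\hat f_Y^{1/2}-f_Y^{1/2})$ converges in distribution in $L_2(\mathbb R^k)$ to a centred Gaussian element with the covariance of $y\mapsto I_y/f_Y(y)^{1/2}$.*

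*Under A1–A3 alone, $\mathrm EH^2(f_Y,\hat f_Y)\le(\log n)^C/n$ for some $C$ and all large $n$.*

The lower bound requires much less. Let $\Delta$ stand for either $2\,\mathrm{KL}$ or $4H^2$.

**Theorem 2.** *Suppose that $U$ has a density, and that $f$ is positive and Lipschitz with finite information $J$. For every $D'<D$ there is a finite-dimensional family $P_\theta$ of models (1), with $P_0$ the given model, such that every sequence of estimators $\hat f_n$ whose values are probability densities satisfies*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le c/\sqrt n}n\,\mathrm E_\theta\,\Delta(f_{Y,\theta},\hat f_n)\ge D'. \tag{7}$$

*For estimators based on $Y_1,\dots,Y_n$ alone, this holds for every finite $D'$.*

*If $P_0$ satisfies A1–A4, then so does $P_\theta$ for small $\theta$, with fixed larger constants, and $D(P_\theta)\to D(P_0)$ as $\theta\to0$.*

Together the theorems show that, under A1–A4, the local asymptotic minimax risk is $D/(2n)$ for Kullback–Leibler loss and $D/(4n)$ for squared Hellinger loss.

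The proof of theorem 2 also explains the name of $D$. It equals $\sum_i\mathrm E\{\mathrm E(w_i\mid Y)^2\}$, where $w_i$ runs through an orthonormal basis of scores of the regression model. In a parametric model for $Y$, every score would contribute one. Here there are infinitely many scores, but each contributes only the fraction of its variance that is visible in $Y$.

## 4. Evaluating the dimension

The finiteness of $D$ depends on the tails.

**Proposition 1.**

*(i) Assume A1 and A2. If $-z^T\nabla\log f(z)$ and $-z^T\nabla\log q(z)$ are at least $|z|^{1+1/M}$ for $|z|\ge M$, then A4 holds.*

*(ii) Under the assumptions of theorem 2, $D=\infty$ in each of the following cases:*

- *(a) $q$ is bounded away from zero on $\{q>0\}$;*
- *(b) $\log f$ is Lipschitz and $\mathrm Ee^{t|U|}<\infty$ for all $t$;*
- *(c) $\mathrm Ee^{t|Y|}=\infty$ for all $t>0$.*

For example, let $k=1$, let $X$ be standard normal, and let $e$ be any centred finite mixture of normal distributions. Then A1–A4 hold if $d=1$, $g'$ lies between two positive constants, and $g''$ is bounded and continuous. They also hold if $g(x)=x_1+g_0(x_2,\dots,x_d)$, where $g_0$ has bounded Hölder norm of order $\beta>d/2$.

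Case (a) covers a scalar model with Lipschitz $g$ and a design density that lives on a compact interval and is bounded below there, since $q(u)=\sum_{g(x)=u}p(x)/|g'(x)|$. Among the simulation models of Støve & Tjøstheim (2007), numbers 1, 2, 3 and 8 have finite dimension. Numbers 5, 6, 10 and 11 fall under (a), number 7 under (b), and number 12 under (c).

The dimension can be computed when $k=1$ and both $U$ and $e$ are normal. Put $R^2=\operatorname{var}U/\operatorname{var}Y$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials, applied to standardized variables. An orthonormal basis of scores consists of $\mathsf h_j(U)$, $\mathsf h_j(e)$ and $\mathsf h_j(U)\mathsf h_1(e)$ for $j\ge1$. By the addition formula, their conditional expectations given $Y$ have squared norms $R^{2j}$, $(1-R^2)^j$ and $(j+1)R^{2j}(1-R^2)$. Summing gives

$$D=\frac{1+R^2}{1-R^2}+\frac1{R^2}+R^2-2 .$$

For the three normal models of that study we obtain the following.

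| Model | $R^2$ | $D$ | Reported MISE gain over the kernel estimator, $n=100,\,500,\,5000$ |
|---|---|---|---|
| 2 | $1/2$ | 3.5 | 38%, 60%, 76% |
| 3 | $9/10$ | 19.0 | −69%, −15%, 33% |
| 1 | $100/101$ | 201.0 | −582%, −386%, −268% |

The simulations concern another estimator and another loss, so the comparison is only qualitative, but the ordering is the same. In model 2, a statistician who knew that $Y$ is normal would fit two parameters. Treating $g$, $p$ and $f$ as unknown functions raises this number only to $3.5$.

Theorem 1 also gives $\hat f_Y$ the resampling properties of a parametric fit. Part (a) below follows the argument of Beran (1997).

**Corollary 1.** *Assume A1–A4, and draw $Y_1^*,\dots,Y_n^*$ independently from the estimator $\hat f_Y$ of theorem 1.*

*(a) Let $T_n$ be real-valued. Suppose that the law of $T_n(Y_1,\dots,Y_n;f_n)$ under sampling from $f_n$ tends to one fixed limit whenever $\sqrt n(f_n^{1/2}-f_Y^{1/2})$ converges in $L_2$. Then the conditional law of $T_n(Y_1^*,\dots,Y_n^*;\hat f_Y)$ tends to that limit in probability.*

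*(b) Let $\mathcal A_n$ be Borel sets with $P(Y\in\mathcal A_n)\to0$. Keep from each sample only the observations in $\mathcal A_n$. The total variation distance between the conditional law of the reduced bootstrap sample and the law of the reduced real sample tends to zero in probability.*

For $k=1$, take $\mathcal A_n$ to be the upper tail of probability $n^{-1/2}$. Then (b) shows that the law of $\max_iY_i$ is estimated consistently in total variation, with resample size $n$ and no extreme value model. The sample maximum is the classical example of failure of the ordinary bootstrap, see Bickel & Freedman (1981).

## 5. Conclusions

Under A1–A4, the response distribution of a nonparametric regression model can be learned with the risk of a model with $D$ parameters, and no better. The covariates are essential for this. So are the tails: heavy tails and the usual compact designs make $D$ infinite.

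A borderline case remains open, in which $D<\infty$ but $m$ decays too slowly for A4. There, under A1–A3, we obtain the Hellinger rate $n^{-1}$ only up to a power of $\log n$. We have also not determined the exact order of the risk when $D=\infty$, or treated autoregressions. The tuning in section 2 depends on $\beta$ and $M$ and was chosen for the proofs. We make no claim about its performance in small samples.

## Appendix A: Proofs

Until the end of the proof of theorem 1 we assume A1–A3. All bounds are for large $n$ and are uniform over the model. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le L^Cb$ for a constant $C$. We write $a\asymp b$ if the ratio lies between positive constants. Put

$$\eta=\frac1{k+4},\qquad\kappa=\min\Big\{\frac\beta{2\beta+d},\frac{1+\eta}4\Big\}.$$

Then

$$\tfrac12<2\kappa\le\min\{(s+1)\eta,\ \tfrac12+\eta,\ \tfrac12+\kappa\},\qquad\kappa\le s\eta. \tag{8}$$

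By A1 and A2, the first two derivatives of $f$ are bounded. So are $J$ and, by the Cramér–Rao inequality, $J^{-1}$. Moreover,

$$\exp(-C\langle y\rangle^{M+1})\le f_Y(y)\le2M\exp(-|y/2|^{1/M}). \tag{9}$$

Let $r$ be a power of $L$ such that, outside the ball of radius $r$, the functions $p$, $f$, $|\nabla f|$ and $f_Y$, and their integrals, are below $n^{-6}$. It follows that

$$\int\min(p,n^{-1})+\int\min(f,n^{-1})\lesssim n^{-1}. \tag{10}$$

Within radius $3r$, the oscillation of $g$ on a cube $Q$ is at most $L^C\tau^{\min(\beta,1)}$, with $C$ independent of $A$. Fix $A$ so large that, within radius $3r$, $\log p$ varies by $o(1)$ on each cube, and $\log f$ and $\log q$ vary by $o(1)$ over distances of the order of $\tau$ plus this oscillation.

Let $x_Q$ be the centre of $Q$, and put

$$N_Q=np(x_Q),\qquad N_l=nf(v_l),\qquad \xi=g-\tilde g,\qquad\chi=\sum_{l\text{ retained}}\chi_l .$$

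We abbreviate $1\{X\in S\}$ to $1_S$. Expectations involving pilot quantities are conditional on the pilot samples.

**Lemma 1.** *If $B$ is large, the following hold with probability $1-O(n^{-2})$.*

*(a) All retained cubes and cells lie within radius $r+1$, so their number is $\tilde O(1)$. For them, $N_Q,N_l\ge1$ and $h_l\lesssim N_l^{-\eta}\lesssim h_l$.*

*(b) We have $np(x)\lesssim1$ for $x\notin S$, and $nf(v)\lesssim1$ whenever $\chi(v)<1$.*

*(c) On a retained cube $Q$, $|\xi|\le\tau$ and $|\xi|\lesssim N_Q^{-\kappa}$.*

*(d) The function $\psi$ and its first two derivatives are $\tilde O(1)$. Further, $\mathrm E\psi'(e)=\mathrm{Id}+\tilde O(n^{-\kappa})$ and $\mathrm E|\psi(e)-J^{-1}\ell(e)|^2=o(1)$.*

*Proof.* With probability $1-O(n^{-5})$ no pilot covariate or error has norm above $r$. A cube meeting the ball of radius $r$ has expected count $\nu\asymp n_0\tau^dp(x_Q)$. By Bernstein's inequality, all these counts lie between $\nu/2-CL$ and $2\nu+CL$, except with probability $n^{-3}$. This gives the statements about cubes in (a) and (b). It also gives $\hat N_Q\le N_Q\lesssim\hat N_Q$ for retained cubes.

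For (c), condition on which cube contains each covariate. The points in $Q$ are then independent, with density comparable to the uniform one. Each subcube has expected count $\nu'\asymp\hat N_Q^{2\beta/(2\beta+d)}\ge L^{B/2}$. Let $\varphi$ be the vector of monomials in coordinates rescaled to the subcube. Apply Bernstein's inequality to the count and to each entry of the Gram matrix. Except with probability $Ce^{-c\nu'}$, the count is at most $2\nu'$ and $\sum\varphi(X_i)\varphi(X_i)^T\ge c\nu'\,\mathrm{Id}$.

The fit is then a linear smoother that reproduces polynomials, and its absolute weights have bounded sum. By A3 its bias is at most $L^C\hat N_Q^{-\beta/(2\beta+d)}$. Its stochastic part is at most $C|\sum\varphi(X_i)e_i^T|/\nu'$. By Hoeffding's inequality for the errors truncated at $r$, this is at most $L^C\nu'^{-1/2}$, except with probability $n^{-4}$. For $B\ge4$, a union bound covers all $O(n)$ subcubes. The exponent $C$ does not depend on $B$, so a large $B$ also gives $|\xi|\le\tau$.

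From (b), (c), (10) and Jensen's inequality,

$$P(X\notin S)\lesssim n^{-1},\qquad\mathrm E1_S|\xi|^2\lesssim\mathrm E(1+np(X))^{-2\kappa}\lesssim n^{-2\kappa}. \tag{11}$$

The residuals have the subdensity $f_R(v)=\mathrm E1_Sf(v-\xi(X))$. Since $|\xi|\le\tau$, we have $f_R\asymp f$ within radius $r+2$. The counting argument now gives the statements about cells in (a) and (b).

The derivative bounds for $\tilde\ell$ follow from its definition. By (11), $f_R-f$ and its gradient are $\tilde O(n^{-\kappa})$. Hoeffding's inequality on a grid of mesh $1/n$ within radius $r+1$, and the usual bias bound, then give

$$\sup|f^*-f|+\sup|\nabla f^*-\nabla f|\le CL^{-2}.$$

Hence $|\tilde\ell-\ell|\le C/L+C|\ell|/(1+Lf)$, which tends to zero in $L_2(f)$ uniformly over the model. Integration by parts gives $\mathrm E\tilde\ell'(e)=\mathrm E\tilde\ell(e)\ell(e)^T=J+o(1)$. Finally, $\tilde J=\mathrm E\tilde\ell'(e)+\tilde O(n^{-\kappa})$ by Hoeffding's inequality and (11). This proves (d). ∎

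From now on we condition on pilot samples with these properties, and $\|\cdot\|$ is the conditional $L_2$-norm. Adding a constant to $\psi$ does not change (3), so we may assume $\mathrm E\psi(e)=0$. Property (d) is preserved. Let $I_y^\psi$ be (4) with $\psi$ in place of $J^{-1}\ell$, and let $\bar I_y^\psi$ be its average over the main sample. Put

$$\sigma(y)^2=f_Y(y)m(y),\qquad\mathcal Y_n=\{y:f_Y(y)\ge n^{-3}\}.$$

The next lemma is the main step. Its first bound will be used in the centre of the distribution and its second in the tails.

**Lemma 2.** *The function $\tilde f_Y$ vanishes outside $\mathcal Y_n$. There is an event $\mathcal E$ of conditional probability $1-O(n^{-2})$ such that, for all $y\in\mathcal Y_n$,*

$$\big\|\big(\tilde f_Y(y)-f_Y(y)-\bar I_y^\psi\big)1_{\mathcal E}\big\|\lesssim\min\{n^{-2\kappa},\,n^{-1/2}\sigma(y)\},\qquad\|I_y^\psi\|\lesssim\sigma(y).$$

*Proof.* Fix $y$. Call a retained pair $(Q,l)$ *linked* if $y-g(x)\in v_l+[-3\tau,3\tau]^k$ for some $x\in Q$. Only linked pairs contribute to (3). For a linked pair, $f(y-g(x))\asymp f(v_l)$ throughout $Q$, so $f_Y(y)\ge c\tau^dn^{-2}$. This proves the first statement.

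Now let $y\in\mathcal Y_n$, so that $|y|\le r$. We have $|\nabla f|\lesssim f+n^{-6}$ everywhere. Hence $|\nabla f_Y(y)|\lesssim f_Y(y)\le\sigma(y)$ and $\|I_y^\psi\|\lesssim\sigma(y)$.

*Local bounds.* For $0\le a\le1$ define

$$\Lambda_a=\mathrm E\frac{f(y-U)}{(1+np(X))^a}+\mathrm E\frac{q(y-e)}{(1+nf(e))^a}.$$

This decreases in $a$. Also $\Lambda_0=2f_Y(y)$ and $n^{-a}\Lambda_{a'}\lesssim\Lambda_{a+a'}$, so that $n^{-6}\lesssim\Lambda_1$. By (10) and the inequalities of Jensen and Cauchy–Schwarz,

$$\Lambda_{2\kappa}\lesssim n^{-2\kappa},\qquad\Lambda_{2\kappa}\le\Lambda_{1/2}\lesssim n^{-1/2}\sigma(y). \tag{12}$$

We also have

$$p(x_Q)f(v_l)N_Q^{-a}N_l^{-a'}\lesssim\Lambda_{a+a'}\quad\text{for linked }(Q,l), \tag{13}$$

$$q(y-v_l)f(v_l)N_l^{-a}\lesssim\Lambda_a\quad\text{for retained }l, \tag{14}$$

$$\mathrm E(1-1_S)f(y-U)+\mathrm E1\{\chi(e)<1\}q(y-e)\lesssim\Lambda_1. \tag{15}$$

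For (13), use $N_Q^{-a}N_l^{-a'}\le N_Q^{-a-a'}+N_l^{-a-a'}$. Write the second term of $\Lambda_a$ as $\mathrm E[f(y-U)(1+nf(y-U))^{-a}]$, and restrict both terms to $X\in Q$. For (14), restrict the second term to $e\in V_l$. The bound (15) follows from lemma 1(b). Sums over retained cubes and cells cost only a factor $\tilde O(1)$.

*Decomposition.* Write $\tilde f_Y(y)=T_0+\bar\psi^TT_1$. Here $T_0$ and $T_1$ are U-statistics whose kernels, at two observations $(X,e)$ and $(X',e')$, are

$$\Phi_1=1_S1_S'\,\nabla W(y-\tilde g(X),\tilde e'),\qquad\Phi_0=1_S1_S'\,W(y-\tilde g(X),\tilde e')-\psi(\tilde e)^T\Phi_1 .$$

By Hoeffding's decomposition, a U-statistic with kernel $\Phi$ is the sum of $\mathrm E\Phi$, the centred sample averages of $\mathrm E(\Phi\mid X,e)$ and $\mathrm E(\Phi\mid X',e')$, and a degenerate term of norm at most $2\|\Phi\|/n_1$. We treat these in turn.

Note that $\tilde e=e+\xi(X)$. By lemma 1(d) and Taylor's formula,

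$$\zeta:=\mathrm E\{\psi(\tilde e)\mid X\}=\xi+\tilde O(N_Q^{-2\kappa})\quad\text{on }Q. \tag{16}$$

Put $\mu=\mathrm E1_S\xi=\tilde O(n^{-\kappa})$. On the retained cells, (11) gives

$$f_R=f-\mu^T\nabla f+\tilde O(n^{-2\kappa})f,\qquad\nabla f_R=\nabla f+\tilde O(n^{-\kappa})f. \tag{17}$$

Let $F_l=K_{h_l}*(\chi_lf_R)$ and $F=\sum F_l$, so that $F(w)=\mathrm E1_SW(w,\tilde e)$. The derivatives of $\chi_lf_R$ and $F_l$ of orders $0,\dots,s$ are $\tilde O(f(v_l))$. In particular, $|F|+|\nabla F|\lesssim f$.

*The means.* By Taylor's formula, (13), (15) and (16),

$$\mathrm E\Phi_0=\mathrm E1_S\{F-\zeta^T\nabla F\}(y-U+\xi)=(F*q)(y)+\tilde O(\Lambda_{2\kappa}),$$

$$\mathrm E\Phi_1=\mathrm E1_S\nabla F(y-U+\xi)=\nabla(F*q)(y)+\tilde O(\Lambda_\kappa).$$

Within distance $O(\tau)$ of $y$, the derivatives of order $s+1$ of $(\chi_lf_R)*q$ are $\tilde O(f(v_l)q(y-v_l))$, as is seen by placing one derivative on $q$. Convolution with $K_{h_l}$ therefore changes this function at $y$ by at most $h_l^{s+1}$ times that bound. It changes the gradient by at most $h_l^s$ times that bound. By (8) and (14), we may thus replace $F$ by $\chi f_R$ on the right in both displays.

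Next apply (17), and remove $\chi$ by (15). Here we use $|\nabla f|\lesssim f+n^{-6}$ and the fact that $\nabla\chi=0$ where $\chi=1$. The result is

$$\mathrm E\Phi_0=f_Y(y)-\mu^T\nabla f_Y(y)+\tilde O(\Lambda_{2\kappa}),\qquad\mathrm E\Phi_1=\nabla f_Y(y)+\tilde O(\Lambda_\kappa). \tag{18}$$

*The degenerate terms.* The part of either kernel that belongs to a linked pair has squared norm $\tilde O(p(x_Q)f(v_l)h_l^{-k-2})$. Its norm divided by $n$ is therefore

$$\tilde O\big(p(x_Q)f(v_l)N_Q^{-1/2}N_l^{-\eta}\big)\lesssim\Lambda_{2\kappa}.$$

*The first projections.* We have $\mathrm E(\Phi_0\mid X,e)=1_S\{F-\psi(e+\xi)^T\nabla F\}(y-U+\xi)$. Compare this with

$$\Pi_1=1_S\{\chi f-\psi(e)^T\nabla(\chi f)\}(y-U).$$

On $Q$, the $l$th term of the difference vanishes unless $(Q,l)$ is linked. By (17) it is then $\tilde O(f(v_l)(N_Q^{-\kappa}+N_l^{-\eta}))$. By (13), the norm of the difference divided by $\sqrt n$ is $\tilde O(\Lambda_{1/2+\kappa}+\Lambda_{1/2+\eta})\lesssim\Lambda_{2\kappa}$. In the same way, $n^{-1/2}\|\mathrm E(\Phi_1\mid X,e)\|\lesssim\Lambda_{1/2}$.

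*The second projections.* We have $\mathrm E(\Phi_0\mid X',e')=1_S'\sum_l\chi_l(\tilde e')G_l(\tilde e')$, where

$$G_l(v)=\mathrm E1_S\{K_{h_l}-\zeta^T\nabla K_{h_l}\}(y-U+\xi-v).$$

Changing $G_l$ by a function $G$ changes the centred sample average by $\tilde O(f(v_l)N_l^{-1/2}\|G\|_{L_2(V_l)})$ in norm. We call this the cost of the change. The $L_2$-norms of $K_{h_l}$ and its first two derivatives are $O(h_l^{-(k+4)/2})\lesssim N_l^{1/2}$. Using Minkowski's inequality, we make four replacements.

1. Replace $G_l(v)$ by $\mathrm E1_SK_{h_l}(y-U-v)$. By Taylor's formula in $L_2$ and (16), the cost is $\tilde O(\sum_Qp(x_Q)f(v_l)N_Q^{-2\kappa})$, summed over the cubes linked to $l$.
2. Remove $1_S$, which leaves $(K_{h_l}*q)(y-v)$. The cost is $\tilde O(f(v_l))\,P(X\notin S,\ y-U\in v_l+[-2\tau,2\tau]^k)$.
3. Replace $K_{h_l}*q$ by $q$. The cost is $\tilde O(f(v_l)q(y-v_l)N_l^{-1/2-\eta})$.
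4. Replace $1_S'\chi_l(\tilde e')q(y-\tilde e')$ by $\chi_l(e')q(y-e')$. By (11) and independence, the difference has norm $\tilde O(f(v_l)^{1/2}q(y-v_l)n^{-\kappa})$. The cost is thus $\tilde O(f(v_l)q(y-v_l)N_l^{-1/2}n^{-\kappa})$.

By (8) and (13)–(15), each cost is $\tilde O(\Lambda_{2\kappa})$. What remains is $\Pi_2=\chi(e)q(y-e)$.

For $\Phi_1$, the first two replacements cost $\tilde O(\Lambda_\kappa)$. They leave $(K_{h_l}*\nabla q)(y-v)=\tilde O(q(y-v_l))$, which contributes $\tilde O(\Lambda_{1/2})$. Combining all the bounds for $\Phi_1$, we get

$$\|T_1-\nabla f_Y(y)\|\lesssim\Lambda_\kappa. \tag{19}$$

*The centring term.* By (11) and (16),

$$\mathrm E1_S\psi(\tilde e)=\mu+\tilde O(n^{-2\kappa}),\qquad\|1_S\psi(\tilde e)-\psi(e)\|\lesssim n^{-\kappa}.$$

Let $\mathcal E$ be the event that $|\bar\psi|\lesssim n^{-\kappa}$ and that only $\tilde O(1)$ covariates of the main sample lie outside $S$. It does not depend on $y$. With suitable powers of $L$, it has probability $1-O(n^{-2})$ by Bernstein's inequality. On $\mathcal E$, the average $\bar\psi$ differs from $\mu+n_1^{-1}\sum\psi(e_i)$ by a term of norm $\tilde O(n^{-2\kappa})$. Hence, by (19),

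$$\bar\psi^TT_1=\Big(\mu+n_1^{-1}\sum\psi(e_i)\Big)^T\nabla f_Y(y)$$

on $\mathcal E$, up to a term of norm $\tilde O(\Lambda_{2\kappa})$. The part containing $\mu$ cancels against (18).

We have shown that, on $\mathcal E$ and up to norm $\tilde O(\Lambda_{2\kappa})$, the error $\tilde f_Y(y)-f_Y(y)$ is the centred average of $\Pi_1+\Pi_2+\psi(e)^T\nabla f_Y(y)$. After centring, this variable differs from $I_y^\psi$ by a term of norm $\tilde O(\sigma(y))$, since both have norms of that order.

The difference also has norm $\tilde O(n^{-1/2})$. Indeed, all terms are $\tilde O(1)$, and the events $X\notin S$ and $\chi(e)<1$ have probability $\tilde O(n^{-1})$. Also, $f$ and $\nabla f$ are $\tilde O(n^{-1})$ wherever $\chi<1$. Dividing these two bounds by $\sqrt{n_1}$ and using (12) completes the proof. ∎

**Proof of theorem 1.** We have $H(f_Y,\check f)\le2H(f_Y,\tilde f_Y^+)$, $H(\check f,\hat f_Y)\le2/n$ and $H^2(f_Y,\tilde f_Y^+)\le\int(\tilde f_Y-f_Y)^2/f_Y$. Since $m\le2M$, the set $\mathcal Y_n$ has volume $\tilde O(1)$, and $P(Y\notin\mathcal Y_n)\lesssim n^{-3}$, lemma 2 gives the last statement of the theorem.

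Now assume A4. Call a quantity *negligible* if it is $O(L^{-j})$ for every $j$. Put

$$\bar m(y)=m(y)+\mathrm E\{f(e)|\ell(e)|^2\mid Y=y\}.$$

Splitting according to whether $|e|\le|y|$, the second term is at most $C\langle y\rangle^{2M}m(y)+\sup_{|v|>|y|}f(v)|\ell(v)|^2$. So $\bar m$ also has bounded moments of all orders. Both $\operatorname{var}I_y$ and $\operatorname{var}I_y^\psi$ are at most $Cf_Y(y)\bar m(y)$. Hence $D\le C$, and lemma 1(d) gives

$$\int\operatorname{var}(I_y^\psi-I_y)/f_Y(y)\,\mathrm dy=o(1). \tag{20}$$

Let $\mathcal C_n=\{|y|\le L^{1/(2M+2)}\}$. By (9), $f_Y\ge n^{-o(1)}$ on $\mathcal C_n$. The integral of $\bar m$ outside $\mathcal C_n$ is negligible. For a random function $Z$, write $\|Z\|_*^2=\mathrm E\int Z^2f_Y$. Put

$$Z_n(y)=\sqrt n\,\bar I_y^\psi/f_Y(y),\qquad\tilde Z_n=\sqrt n\,(\tilde f_Y/f_Y-1).$$

By (20), $\|Z_n\|_*^2=D+o(1)$. Use the first bound of lemma 2 on $\mathcal C_n$, the second on $\mathcal Y_n\setminus\mathcal C_n$, and $\tilde f_Y=0$ elsewhere. This gives

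$$\|(\tilde Z_n-Z_n)1_{\mathcal E}\|_*^2\lesssim n^{1-4\kappa+o(1)}+\int_{\mathcal C_n^c}\bar m+n^{-2}, \tag{21}$$

which is negligible. On $\mathcal C_n$ we have $|I_y^\psi|/f_Y(y)\le n^{o(1)}$, so $\mathrm EZ_n(y)^4\le n^{o(1)}$. Using $\bar m$ again outside $\mathcal C_n$, we find that

$$\|Z_n1\{|Z_n|>n^{1/4}\}\|_*\quad\text{is negligible.} \tag{22}$$

Taking the positive part of $\tilde f_Y$ changes $\tilde Z_n$ only where $\tilde Z_n<-\sqrt n$, and by at most $|\tilde Z_n|$. By (21) and (22), this change is negligible on $\mathcal E$. Let $c_n=\int\tilde f_Y^+$. Since $\int Z_nf_Y=0$, the norm $\|\sqrt n(c_n-1)1_{\mathcal E}\|$ is negligible. By Chebyshev's inequality, the event $\mathcal E'=\mathcal E\cap\{|c_n-1|\le1/L\}$ has probability $1-o(1/(nL))$.

By (9), $\omega\ge cf_Y$ for some $c>0$, so $\mathrm{KL}(f_Y,\hat f_Y)\le CL$ always. Therefore the complement of $\mathcal E'$ and the exceptional pilot samples contribute $o(1)$ to (6).

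Put $\check Z_n=\sqrt n(\check f/f_Y-1)1_{\mathcal E'}$. This equals $Z_n1_{\mathcal E'}/c_n$ plus a term of negligible norm. By (22),

$$\|\check Z_n-Z_n\|_*=o(1),\qquad\|\check Z_n1\{|\check Z_n|>4n^{1/4}\}\|_*\quad\text{is negligible.} \tag{23}$$

The function $2\sqrt n\{(1+z/\sqrt n)^{1/2}-1\}$ equals $z(1+o(1))$ for $|z|\le4n^{1/4}$, and is always at most $2|z|$ in absolute value. So (23) gives the Hellinger part of (6). Together with (20) and the central limit theorem in Hilbert space, it also gives the Gaussian limit.

For the Kullback–Leibler part, let $\phi(t)=t-1-\log t$, so that $\mathrm{KL}(f_Y,\hat f_Y)=\int f_Y\phi(\hat f_Y/f_Y)$. We have $\phi\ge0$ and $\phi(t)\sim(t-1)^2/2$ as $t\to1$. Restrict to $\mathcal E'$ and to the points of $\mathcal C_n$ where $|\check Z_n|\le4n^{1/4}$. This gives $2n\,\mathrm E\,\mathrm{KL}\ge D-o(1)$.

For the converse, put $\underline f=(1-n^{-2})\check f+cn^{-2}f_Y\le\hat f_Y$. Then

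$$\mathrm{KL}(f_Y,\hat f_Y)\le\int f_Y\,\phi(\underline f/f_Y)+n^{-2}.$$

On $\mathcal E'$, the region $|\check Z_n|\le4n^{1/4}$ contributes at most $D+o(1)$ to $2n$ times the expectation. On the remaining region we use $\phi(t)\le CL(t-1)^2$, which holds for $t\ge cn^{-2}$. By (23) its contribution is negligible. ∎

**Proof of theorem 2.** Take finitely many smooth, compactly supported functions $\alpha_i,\alpha_i':\mathbb R^k\to\mathbb R$ and $\gamma_i:\mathbb R^k\to\mathbb R^k$. Under $P_\theta$, tilt the law of $X$ by a factor proportional to $1+\sum\theta_i\alpha_i(g(x))$. Tilt $f$ by a factor proportional to $1+\sum\theta_i\alpha_i'$, and use the regression function $g+\sum\theta_i\gamma_i(g)$. Finally, move the error mean into the regression function, which leaves the law of the data unchanged. This family is differentiable in quadratic mean at zero, with scores

$$w_i=\alpha_i(U)-\mathrm E\alpha_i(U)+\alpha_i'(e)-\mathrm E\alpha_i'(e)+\gamma_i(U)^T\ell(e).$$

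Such scores form a linear space. Its closure is the orthogonal sum of the spaces $\{\alpha(U)\}$, $\{\alpha'(e)\}$ and $\{\gamma(U)^TJ^{-1/2}\ell(e)\}$, where $\alpha$, $\alpha'$ and $\gamma$ are centred and square integrable. On these three spaces, the map $w\mapsto\mathrm E(w\mid Y=y)$ acts on $\alpha$, $\alpha'$ and $\gamma$ as an integral operator, with respective kernels

$$\frac{f(y-u)}{f_Y(y)}-1,\qquad\frac{q(y-v)}{f_Y(y)}-1,\qquad-\frac{J^{-1/2}\{\nabla f(y-u)-\nabla f_Y(y)\}}{f_Y(y)} .$$

Its squared Hilbert–Schmidt norm is therefore $D$, whether finite or not. Given $D'<D$, we can thus choose finitely many orthonormal scores $w_i$ of the above form, and finitely many bounded orthonormal $a_j\in L_2(f_Y)$, such that

$$\sum_{i,j}\{\mathrm E\,w_ia_j(Y)\}^2>D'.$$

The corresponding family has identity information. The vector $\nu(\theta)=(\mathrm E_\theta a_j(Y))_j$ has derivative $\Gamma=(\mathrm E\,a_j(Y)w_i)_{j,i}$ at zero. The local asymptotic minimax theorem (van der Vaart 1998, theorem 8.11) states that, for all estimators $\hat\nu_n$ and all $t>0$,

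$$\lim_{c\to\infty}\liminf_n\sup_{|\theta|\le c/\sqrt n}\mathrm E_\theta\min\{n|\hat\nu_n-\nu(\theta)|^2,t\}\ge\mathrm E\min\{|N(0,\Gamma\Gamma^T)|^2,t\}. \tag{24}$$

The right side exceeds $D'$ for large $t$. We take $\hat\nu_n=(\int a_j\hat f_n)_j$.

For any two densities,

$$\Delta(f_1,f_2)\ge\int\frac{(f_1-f_2)^2}{(1-b)f_1+bf_2}.$$

Here $b=1/2$ for $4H^2$. For $2\,\mathrm{KL}$ we take $b=2/3$ and use $x\log x-x+1\ge3(x-1)^2/(2x+4)$. The Cauchy–Schwarz inequality gives first $\int|f_1-f_2|\le\Delta^{1/2}$ and then, for bounded $a$,

$$\Big\{\int a(f_2-f_1)\Big\}^2\le\Delta\Big\{\int a^2f_1+\Delta^{1/2}\sup a^2\Big\}.$$

Apply this to unit linear combinations of the $a_j$, and consider the cases $n\Delta\le t$ and $n\Delta>t$ separately. Uniformly over $|\theta|\le c/\sqrt n$, we get

$$\min\{n|\hat\nu_n-\nu(\theta)|^2,t\}\le(1+o(1))\,n\Delta(f_{Y,\theta},\hat f_n).$$

Now (7) follows from (24).

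If only the responses are observed, the family is differentiable in quadratic mean with scores $\mathrm E(w_i\mid Y)$. Such scores span an infinite-dimensional space. To see this, note that $\mathrm E\{\alpha(U)\mid Y\}=0$ means $f*(\alpha q)=0$. For compactly supported $\alpha$ this forces $\alpha q=0$, because the Fourier transform of $\alpha q$ is entire and that of $f$ is nonzero near the origin. We may therefore choose any number of $w_i$ with orthonormal images $\mathrm E(w_i\mid Y)$. The preceding argument then gives every finite $D'$.

Finally, suppose that $P_0$ satisfies A1–A4. For small $\theta$, the map $u\mapsto u+\sum\theta_i\gamma_i(u)$ is a smooth diffeomorphism equal to the identity outside a compact set. So A1–A3 persist with larger constants. Before recentring, the ratios $f_\theta/f$ and $q_\theta/q$ tend to one uniformly, and recentring does not change $m$. Hence A4 persists. The integrand of (5) is continuous in $\theta$ and locally bounded, and its tails are uniformly integrable by the moment bounds on $\bar m$. Thus $D(P_\theta)\to D(P_0)$. ∎

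**Proof of proposition 1.** (i) Let $\pi(v)=f(v)q(y-v)/f_Y(y)$ be the conditional density of $e$ given $Y=y$. Take $|y|$ large and put $t=|y|^{1/(2M^2)}$. For $|v|\le t$, let $v'$ be obtained by moving $v$ a unit distance towards $y$. This increases $\log q(y-v)$ by at least $c|y|^{1/M}$, and it decreases $\log f(v)$ by at most $C|y|^{1/(2M)}$.

Near $v'$, the gradient of $\log\pi$ is $O(|y|^M)$. Since $\int\pi=1$, it follows that $\pi(v')\le C|y|^{Mk}$. Hence $\pi(v)\le\exp(-c'|y|^{1/M})$ for $|v|\le t$. Consequently,

$$\mathrm E\{f(e)\mid Y=y\}=\int f\pi\le\sup_{|v|\le t}\pi(v)+\sup_{|v|>t}f(v)$$

decreases faster than any power of $|y|$. The same argument applies with $f$ and $q$ interchanged.

(ii) We have $D_2+1=\int\mathrm E\{q(U)\mid Y=y\}\,\mathrm dy$. In case (a) the integrand is bounded away from zero. In case (b), with Lipschitz constant $c$, it is at least

$$\int q(u)^2e^{-c|u|}\mathrm du\Big/\int q(u)e^{c|u|}\mathrm du>0.$$

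In case (c), some coordinate of $U$ or $e$, with a suitable sign, has no finite exponential moment of positive order. Denote this signed coordinate of $U$, $e$ and $Y$ by $U^\circ$, $e^\circ$ and $Y^\circ$. We have $P(e^\circ\ge0)>0$. After a translation of $U$, which does not change $D$, also $P(U^\circ\ge0)>0$.

Foss & Korshunov (2007) prove that if $Z_1$ and $Z_2$ are independent and non-negative, and one of them has no finite exponential moment of positive order, then

$$\liminf_{t\to\infty}\frac{P(Z_1+Z_2>t)}{P(Z_1>t)+P(Z_2>t)}=1 .$$

Apply this to the positive parts of $U^\circ$ and $e^\circ$. Along a sequence $t\to\infty$ we get $P(Y^\circ>t)\le3P(U^\circ>t)$, or the same with $e^\circ$ in place of $U^\circ$. The two cases are symmetric, so consider the first.

The variables $\alpha_t=1\{U^\circ>t\}/P(U^\circ>t)^{1/2}$ have norm one and tend weakly to zero. However,

$$\|\mathrm E(\alpha_t\mid Y)\|\ge\frac{\mathrm E\,\alpha_t1\{Y^\circ>t\}}{P(Y^\circ>t)^{1/2}}\ge\frac{P(e^\circ\ge0)}{\sqrt3}.$$

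The conditional expectation operator is therefore not compact, and its Hilbert–Schmidt norm is infinite. ∎

**Proof of corollary 1.** By theorem 1, $G_n=\sqrt n(\hat f_Y^{1/2}-f_Y^{1/2})$ converges in distribution in $L_2$. Part (a) follows by passing to almost surely convergent versions.

For (b), note that $f_Y>0$. Hence $\int_{\mathcal A_n}G^2\to0$ uniformly for $G$ in a compact subset of $L_2$. By tightness of $G_n$,

$$\delta_n:=\int_{\mathcal A_n}\big(\hat f_Y^{1/2}-f_Y^{1/2}\big)^2=o_P(n^{-1}).$$

The two probabilities of $\mathcal A_n$ differ by at most $2\delta_n^{1/2}$. If the complement of $\mathcal A_n$ is collapsed to a point, the squared Hellinger distance between the two laws is therefore at most $9\delta_n$ for large $n$. For their $n$-fold products it is at most $9n\delta_n=o_P(1)$. ∎

## References

Beran, R. (1997), 'Diagnosing bootstrap success', *Annals of the Institute of Statistical Mathematics* **49**, 1–24.

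Bickel, P. J. & Freedman, D. A. (1981), 'Some asymptotic theory for the bootstrap', *Annals of Statistics* **9**, 1196–1217.

Escanciano, J. C. & Jacho-Chávez, D. T. (2012), '$\sqrt n$-uniformly consistent density estimation in nonparametric regression models', *Journal of Econometrics* **167**, 305–316.

Foss, S. & Korshunov, D. (2007), 'Lower limits and equivalences for convolution tails', *Annals of Probability* **35**, 366–383.

Frees, E. W. (1994), 'Estimating densities of functions of observations', *Journal of the American Statistical Association* **89**, 517–525.

Giné, E. & Mason, D. M. (2007), 'On local U-statistic processes and the estimation of densities of functions of several sample variables', *Annals of Statistics* **35**, 1105–1145.

Goldfeld, Z., Greenewald, K., Niles-Weed, J. & Polyanskiy, Y. (2020), 'Convergence of smoothed empirical measures with applications to entropy estimation', *IEEE Transactions on Information Theory* **66**, 4368–4391.

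Kim, A. K. H. (2014), 'Minimax bounds for estimation of normal mixtures', *Bernoulli* **20**, 1802–1818.

Schick, A. & Wefelmeyer, W. (2012), 'Convergence in weighted $L_1$-norms of convolution estimators for the response density in nonparametric regression', *Journal of the Indian Statistical Association* **50**, 241–261.

Schick, A. & Wefelmeyer, W. (2013), 'Uniform convergence of convolution estimators for the response density in nonparametric regression', *Bernoulli* **19**, 2250–2276.

Støve, B. & Tjøstheim, D. (2007), 'A convolution estimator for the density of nonlinear regression observations', manuscript of November 8, 2007. A later version appeared in *Scandinavian Journal of Statistics* **39** (2012), 282–304.

van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.
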